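# Tight Bounds on Unserved Tasks in Crowd Sensing Referral Trees under Correlated Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crowd sensing systems often recruit through referral trees and pay recruiters a passive share of their descendants' rewards. Kandhway and Kotnis showed that with $n$ agents, the pure Nash equilibrium is unique and keeps the task queue stable once the ratio $r$ of direct reward to cost exceeds a threshold $1+\Theta(1/n)$. We determine how far this guarantee extends when efforts can be correlated, as they can be under no-regret learning. For budget feasible geometric rewards, on every tree, the threshold for correlated equilibria is $1+\Theta(1/\sqrt n)$. For coarse correlated equilibria, fix any non-increasing distance based rule whose passive shares total $B$ times the direct share. For bounded $r\ge n/(n-1)$, the largest fraction of unserved tasks over all trees is $(\ell+o(1))/(\ell+n(r-1))$, where $\ell=B+\max\{0,2-r\}$. On a long chain with geometric rewards, this tends to one half at the Nash threshold. Without passive rewards, the critical ratio for large crowds is $2$. With them, no fixed ratio prevents loss on any sufficiently large tree.

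## I. Introduction

A crowd sensing campaign has to find participants and then keep them working. Referral rewards address the first need. In the 2009 DARPA Network Challenge, the winning team paid the finder of a balloon and gave each recruiter above her half the preceding payment. It attracted almost 4,400 people [2].

Kandhway and Kotnis [1] studied the second need. In their model, tasks enter a queue and agents on a referral tree compete for them by choosing costly attempt rates. Agents with large passive rewards free ride. Nevertheless, if the ratio $r$ of direct reward to cost exceeds an explicit threshold $1+\Theta(1/n)$, the pure strategy Nash equilibrium (PSNE) is unique and the queue is stable. A large crowd thus appears to need almost no premium over cost.

People who recruited one another can also talk, take turns, or learn from a shared history. The standard models for this are the correlated equilibrium (CE) [3] and the coarse correlated equilibrium (CCE) [4]. They describe, respectively, the limits of play with no swap regret and with no external regret (see, e.g., [5]). There is reason to expect the guarantee of [1] to extend to them. While the queue is stable, the game is a Tullock contest with shared prizes. The ordinary Tullock contest has a unique CCE, by the theory of socially concave games [6], [7]; Sandomirskiy and Wincelberg [8] discuss this and characterize CCE uniqueness. Uniqueness of CE is also known for classes of smooth concave games [9], [10].

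These results do not cover the referral game. Its utilities have a kink where the queue saturates, and passive rewards destroy convexity in the rivals' efforts. The closest question about queues is that of Gaitonde and Tardos [11], who showed that no-regret learning requires twice the capacity that central scheduling needs (see also [12]). There, queues compete for fixed servers and carry their backlog between rounds. Here the agents supply the service capacity.

We show that the guarantee of [1] does not extend at its own threshold, and we measure the gap.

- **CE.** On every tree with $n\ge16$, some CE leaves tasks unserved whenever $1<r\le1+1/(20\sqrt n)$. For budget feasible geometric rules, the PSNE is the only CE once $r\ge1+2/\sqrt n+O(1/n)$.
- **CCE.** For each fixed non-increasing distance based rule and bounded $r\ge n/(n-1)$, we find the asymptotic worst-case loss, including its constant. Chains attain it.
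- **The role of passive rewards.** Fix $r>2$ and such a rule, and let $n$ be large. Then, on every tree, some CCE loses tasks if and only if the rule pays passive rewards. Under the DARPA rule, one seven-node tree has a lossy CCE at every ratio above its Nash threshold.

Our upper bounds use two known devices: differentiating toward the equilibrium [9], [10], and summing the gains from a fixed deviation [6], [13]. Negatively correlated efforts were used to construct CCE of quadratic games in [14].

## II. Model

### A. Tasks and Efforts

We use the model of [1]. The agents $N=\{1,\dots,n\}$, $n\ge2$, form a rooted tree $T$. Tasks arrive at Poisson rate $\lambda$, and each is worth $R$. Agent $i$ attempts tasks at rate $\lambda x_i\ge0$ and pays $C$ per attempt. Write $X=\sum_i x_i$.

The queue is stable when $X>1$, critically loaded when $X=1$, and overloaded when $X<1$. In every case, agent $i$ completes tasks at rate $\lambda x_i/\max\{X,1\}$.

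### B. Passive Rewards and Utilities

An agent who completes a task receives $\gamma R$, and her ancestor at distance $d$ receives $w_d\gamma R$. A *rule* is a sequence
$$1>w_1\ge w_2\ge\dots\ge0\qquad\text{with}\qquad B=\sum_{d\ge1}w_d<\infty .$$
It respects the budget on all trees when $\gamma(1+B)\le1$. The *geometric rule* has $\gamma=1/a$ and $w_d=a^{-d}$. It is budget feasible exactly when $a\ge2$, and then $B\le1$. The DARPA rule is $a=2$.

Put $w_{ij}=w_d$ if $j$ is a descendant of $i$ at distance $d\ge1$, and $w_{ij}=0$ otherwise. Define
$$P_i=\sum_jw_{ij}x_j,\qquad w_i(A)=\sum_{j\in A}w_{ij},\qquad r=\frac{\gamma R}{C},\qquad \epsilon=r-1 .$$
We assume $r>1$. Note that $P_i\le X-x_i$ and $\sum_iP_i\le BX$. In units of $C\lambda$, the utility of agent $i$ is
$$u_i(x)=r\,\frac{x_i+P_i}{\max\{X,1\}}-x_i. \tag{1}$$

### C. Effort Sharing and Equilibrium Loss

The effort sharing function of [1] is computed upward from the leaves:
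$$f_i=\max\Big\{0,\,1-\sum_jw_{ij}f_j\Big\},\qquad F=\sum_if_i .$$
(We correct two slips in the printed formulas of [1]. The passive term of the overloaded utility has a spurious factor $\lambda$. The recursion uses the share $\gamma w_{ij}$, where differentiating the utility gives $w_{ij}$.)

By [1], a PSNE always exists. For $r>F/(F-1)$, which we call the *Nash threshold*, it is unique and equals
$$x_i^*=\eta f_i,\qquad\text{where}\quad X^*=r(1-1/F)>1,\quad \eta=X^*/F. \tag{2}$$
Let $g_i=f_i+\sum_jw_{ij}f_j$. Then $g_i\ge1$, and $g_i>1$ implies $f_i=0$. Summing over $i$ gives $n/(1+B)\le F\le n$. For a fixed rule the Nash threshold is therefore $1+\Theta(1/n)$, and it is at least $n/(n-1)$.

Write $G_i(y,x)=u_i(y,x_{-i})-u_i(x)$ for the gain from switching to effort $y$. A distribution of profiles with $\mathbb EX<\infty$ is a **CCE** if $\mathbb E\,G_i(y,x)\le0$ for all $i$ and all $y\ge0$. It is a **CE** if this also holds when $y$ is any nonnegative measurable function of $x_i$. Its **loss** is the expected fraction of unserved tasks,
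$$L=\mathbb E\,(1-X)_+,\qquad\text{where } t_+=\max\{t,0\}.$$
Let $L^*$ be the supremum of $L$ over all CCE of the given game. When play is repeated, each round is a separate copy of (1), so backlog is not carried between rounds.

## III. Analytical Results

We treat CE first and CCE second. Both parts use the shape of the utility in an agent's own effort.

**Lemma III.1.** *The function $u_i$ is concave in $x_i$, with slopes in $[-1,\epsilon]$. Its slope is $\epsilon$ when $X<1$, and $r/X-1-r(x_i+P_i)/X^2$ when $X>1$. At $X=1$, the right slope is $\epsilon-r(x_i+P_i)$ and, if $x_i>0$, the left slope is $\epsilon$.*

**Proof:** Differentiate (1). For $X>1$ the slope equals $r(X-x_i-P_i)/X^2-1$. The numerator is nonnegative and independent of $x_i$, so this slope is non-increasing and at least $-1$. At $X=1$ the slope can only jump down. ∎

The jump at $X=1$ lets an agent accept a small chance of overload without wishing to work more.

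**Theorem III.2 (CE with unserved tasks).** *Let $n\ge16$ and $0<\epsilon\le1/(20\sqrt n)$. For every tree and every rule, there is a CE with $L\ge1/(4+68n\epsilon)$.*

**Proof:** ***Step 1: the workers.*** Build a set $Q$ from the leaves upward, including $i$ exactly when $w_i(Q)<1$. Since all $w_{ij}<1$, we have $m=|Q|\ge2$. Put
$$J=\lfloor m/2\rfloor,\qquad z=\frac1{m+J},\qquad t=\lceil10\epsilon/z\rceil,\qquad p=\frac Jm,\qquad p'=\frac{J+t}m .$$
Then $2/3\le mz\le3/4$. Since $\epsilon\le1/80$, we have $1\le t\le\lceil m/2\rceil$, and hence $0<p\le1/2<p'\le1$.

***Step 2: the distribution.*** Draw $k\in\{0,J,J+t\}$ with probabilities proportional to $(\theta,1,\alpha)$, where
$$\theta=\frac z{10\epsilon},\qquad \alpha=\frac{p\,\epsilon}{p'(\mu+4z)},\qquad \mu=1-\frac r{1+tz}\ge\frac{9\epsilon}{1+10\epsilon}\ge8\epsilon .$$
A uniformly random $k$-subset of $Q$ is told to play $2z$. The rest of $Q$ is told $z$, and all other agents are told $0$. The three values of $X$ are $mz$, $1$ and $1+tz$.

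Given an agent's recommendation, the probabilities of these values are proportional to $(\theta',1,\alpha')$, where
$$(\theta',\alpha')=\Big(0,\frac{\alpha p'}p\Big),\quad\Big(\frac\theta{1-p},\frac{\alpha(1-p')}{1-p}\Big),\quad(\theta,\alpha)$$
for the recommendations $2z$, $z$ and $0$ respectively. By concavity, it suffices to check the one-sided slopes of her conditional expected utility.

***Step 3: nobody gains by working less.*** For $i\in Q$ we have $x_i+P_i\le4z$. Her slope at $X=1+tz>r$ is therefore at least $-\mu-4z$. Her weighted left slope is at least $\epsilon-\alpha'(\mu+4z)$, which is nonnegative because $\alpha'\le\alpha p'/p$.

***Step 4: nobody gains by working more.*** By the choice of $Q$, every agent has $x_i+P_i\ge z$. Her weighted right slope is thus at most $2\theta\epsilon+\epsilon-z-\alpha'\mu$. Also,
$$\alpha'\mu\ge\epsilon\,\frac{p(1-p')}{p'(1-p)}\cdot\frac\mu{\mu+4z}\ge\epsilon\Big(1-\frac{p'-p}{p'(1-p)}-\frac{4z}\mu\Big).$$
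Here $(p'-p)/(p'(1-p))\le4t/m\le6tz\le60\epsilon+6z$, and $60\epsilon^2\le0.15/n\le0.225z$. So the weighted right slope is at most
$$2\theta\epsilon-z+60\epsilon^2+6\epsilon z+\frac{4z\epsilon}\mu\le(0.2-1+0.225+0.075+0.5)z=0 .$$

The distribution is therefore a CE. Since $\alpha\le1/8$ and $1/\theta\le15n\epsilon$, its loss is at least $(\theta/4)/(9/8+\theta)\ge1/(4+68n\epsilon)$. ∎

For geometric rules the order $1/\sqrt n$ is optimal. The proof rests on the following inequality, which needs no bound on the degrees of the tree.

**Lemma III.3.** *Under a geometric rule with $a\ge2$, we have $F\ge(n+1)/2$. Moreover, for every profile $x$, with $h=x-x^*$ and $x^*$ as in (2),*
$$\sum_ih_i(x_i+P_i-\eta)\ge\frac12\sum_ih_i^2 .$$

**Proof:** Put $q=1/a$, and let $\sum_c$ run over the children of $i$. Then $g_i=f_i+q\sum_cg_c$. Hence $F=g_{\rm root}+(1-q)\sum_{i\ne\rm root}g_i\ge(n+1)/2$.

Let $\pi_i=\sum_jw_{ij}h_j$ and $v_i=h_i+\pi_i$, so that $\pi_i=q\sum_cv_c$. If $g_i=1$, then $x_i+P_i-\eta=h_i+\pi_i$. If $g_i>1$, then $h_i=x_i\ge0$ and $P_i-\eta\ge P_i/g_i-\eta=\pi_i/g_i$. In both cases
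$$h_i(x_i+P_i-\eta)\ge h_i^2+\frac{h_i\pi_i}{g_i}\ge\frac{h_i^2}2+\frac{v_i^2-\pi_i^2}{2g_i}.$$
By Cauchy–Schwarz,
$$\pi_i^2\le q^2\Big(\sum_cg_c\Big)\sum_c\frac{v_c^2}{g_c}\le g_i\sum_c\frac{v_c^2}{g_c}.$$
Each node has at most one parent, so $\sum_i\pi_i^2/g_i\le\sum_iv_i^2/g_i$. Summing over $i$ finishes the proof. ∎

**Theorem III.4 (Unique CE).** *Consider a geometric rule with $a\ge2$ on any tree with $n\ge7$. The PSNE $x^*$ is the only CE whenever*
$$r\ge\frac F{F-1}\cdot\frac1{1-\sqrt{2/F}} .$$
*The right side is at most $1+2/\sqrt n+O(1/n)$.*

**Proof:** Let $\Psi(x)$ be the sum over $i$ of the one-sided derivatives of $u_i$, in her own effort, along $x_i^*-x_i$. Apply the CE condition to $y=x_i+t(x_i^*-x_i)$, divide by $t$, and let $t\downarrow0$. The slopes are bounded, so dominated convergence gives $\mathbb E\Psi\le0$. Since $\Psi(x^*)=0$, it suffices to show $\Psi>0$ at every other profile. We use $x_i^*\le\eta$, $\sum_i(x_i+P_i)\le2X$ and $F\ge4$.

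***Case 1: $X<1$.*** Here $\Psi=\epsilon(X^*-X)>0$.

***Case 2: $X=1$.*** By Lemma III.1,
$$\Psi=\epsilon(X^*-1)-r\sum_i(x_i^*-x_i)_+(x_i+P_i)\ge rX^*\Big[\Big(1-\frac1r\Big)\Big(1-\frac1{X^*}\Big)-\frac2F\Big].$$
This is positive, because the hypothesis gives $1-1/r>1-1/X^*\ge\sqrt{2/F}$.

***Case 3: $X>1$.*** Using $\eta=X^*-(X^*)^2/r$, we get
$$\begin{aligned}\frac{X^2\Psi}r&=\sum_i(x_i^*-x_i)\Big(X-\frac{X^2}r-x_i-P_i\Big)\\&=(X-X^*)^2\Big(\frac Xr-\frac1F\Big)+\sum_ih_i(x_i+P_i-\eta).\end{aligned}$$
If $X\ge r/F$, the second line is positive for $x\ne x^*$, by Lemma III.3. If $X<r/F$, the first line is at least
$$X\big[(X^*-X)(1-X/r)-2\eta\big]>X\eta(F-4)\ge0 .$$

The final claim of the theorem follows from $F\ge(n+1)/2$. ∎

**We now turn to CCE.** The loss is governed by the constant
$$\ell=B+(2-r)_+=1+B-\min\{1,\epsilon\}.$$

**Theorem III.5 (Upper bound for CCE).** *Let $1<r\le n$ and $\zeta=r(r+B+2)^2/(4n)$. For every tree and every rule,*
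$$L^*\le\frac{\ell+\zeta}{\ell+\zeta+n\epsilon}.$$

**Proof:** For a deviation $y$ common to all agents, put $\Phi(x)=\sum_iG_i(y,x)$. Every CCE has $\mathbb E\Phi\le0$. Let $M=\max\{X,1\}$ and $M_i=\max\{X-x_i+y,1\}\le M+y$. The passive terms of $\Phi$ are $r\sum_iP_i(1/M_i-1/M)$, so
$$\Phi\ge ry\sum_i\frac1{M_i}-ny-\frac{rX}M+X-\frac{rBXy}{M(M+y)}. \tag{3}$$
Take $y=r/n\le1$.

***Case 1: $X\le1$.*** Then $M_i\le1+Xy$, so $1/M_i\ge1-Xy$. From (3),
$$\Phi/y\ge n\epsilon(1-X)-X\big(r^2+rB-n\epsilon^2/r\big).$$
The last bracket is at most $\ell+\epsilon(r+B+2)-n\epsilon^2/r\le\ell+\zeta$.

***Case 2: $X>1$.*** With $Z=X+y$, we have
$$\frac1{M_i}\ge\frac1Z+\frac{x_i\min\{1,Z-1\}}{Z^2}.$$
If $M_i=Z-x_i$, this follows from convexity. If $M_i=1$, it follows from $x_i\le Z$. Put $t=r/Z\in(0,r)$. Then (3) gives
$$\begin{aligned}\Phi/y&\ge\frac{n(t-1)^2}t-1-Bt+\Big(1-\frac tn\Big)\min\{t,r-t\}\\&\ge\frac{n(t-1)^2}r-(1+B)|t-1|-\ell-\frac{r^2}n\\&\ge-\ell-\frac{r\big((1+B)^2+4r\big)}{4n}\ \ge\ -\ell-\zeta .\end{aligned}$$

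In both cases, $\Phi/y\ge n\epsilon(1-X)_+-(\ell+\zeta)\min\{X,1\}$. Taking expectations gives $n\epsilon L\le(\ell+\zeta)(1-L)$. ∎

To match this bound, we let the agents work in shifts, so that a fixed effort is worse than following the schedule. The resulting slack pays for rounds in which nobody works. We need three lemmas. Let $\mathbf e_j$ be the profile in which $j$ plays $1$ and all others play $0$.

**Lemma III.6.** *Let $\tau>0$ and $\rho_i\ge0$, with $\rho=\sum_i\rho_i\le\tau$. Suppose a distribution $\nu$ satisfies $\mathbb E_\nu G_i(y,x)\le\rho_i-\tau y$ for all $i$ and all $y\ge0$. Then $L^*\ge(\tau-\rho)/(\tau+\epsilon)$.*

**Proof:** Mix $\nu$, the profiles $\mathbf e_j$ and the zero profile, with weights proportional to $\epsilon$, $\rho_j$ and $\tau-\rho$. At the added profiles $G_i\le\epsilon y$, and at $\mathbf e_i$ we have $G_i\le\epsilon y-\epsilon$. The weighted gain is at most $\epsilon(\rho_i-\tau y)+\tau\epsilon y-\rho_i\epsilon=0$. So the mixture is a CCE, and it serves no task at the zero profile. ∎

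**Lemma III.7.** *Let $X\ge1$ and $S=X-x_i$. If $S=0$, then $G_i(y,x)\le\epsilon y-(r-X)$. If $S>0$, put $b=1-P_i/S\in[0,1]$. Then for every real $\sigma$,*
$$G_i(y,x)\le y\Big[\frac{rb(1-\sigma)^2}S-1\Big]+rb\sigma^2-x_i\Big(\frac{rb}X-1\Big). \tag{4}$$

**Proof:** The first claim is immediate from (1). For the second,
$$u_i(y,x_{-i})\le r\frac{y+P_i}{y+S}-y=\frac{rP_i}S+rb\,\frac y{y+S}-y,$$
with equality at $y=x_i$. Cauchy–Schwarz gives $y/(y+S)\le\sigma^2+(1-\sigma)^2y/S$. ∎

In such a bound, we call the coefficient of $y$ the *slope* and the remainder the *intercept*.

**Lemma III.8.** *Partition $N$ into teams, and let $A_i$ be the team of $i$, of size $k_i$. Let $\xi>0$ satisfy $r(1-\xi/n)\ge1$. Under $\nu$, the team of a uniformly random agent shares the total effort $r(1-\xi/n)$ equally, and all others play $0$. For $0\le s<n$, put $\kappa=(1-s/n)^2/(1-\xi/n)$. Then*
$$\mathbb E_\nu G_i(y,x)\le y\Big[\kappa\Big(1+\frac{c_i-w_i(N)}n\Big)-1\Big]+\frac r{n^2}\big(s^2-\xi+\chi_i\big), \tag{5}$$
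*where*
$$(c_i,\chi_i)=\Big(\frac{k_i}{k_i-1},\ \frac{n\,w_i(A_i)}{k_i-1}\Big)\ \text{ if }k_i\ge2,\qquad(c_i,\chi_i)=\Big(\frac r\kappa-1,\ 0\Big)\ \text{ if }k_i=1 .$$
*If the teams are the classes of depth modulo $m$, then $\sum_i\chi_i\le4n\sum_{d>m/2}w_d$.*

**Proof:** A team $A$ of size $k$ works with probability $k/n$. Apply Lemma III.7 with $\sigma=s/n$.

- If $i\notin A$, the slope is $\kappa(1-w_i(A)/k)-1$, and the intercept is at most $rs^2/n^2$.
- If $i\in A$ and $k\ge2$, then $S=X(k-1)/k$ and $b=1-w_i(A)/(k-1)$. The slope is at most $\kappa\big(1+\frac1{k-1}-\frac{w_i(A)}k\big)-1$. The intercept is at most $\frac{rs^2}{n^2}-\frac{r\xi}{nk}+\frac{r\,w_i(A)}{k(k-1)}$.
- If $A=\{i\}$, the slope is $\epsilon$ and the intercept is $-r\xi/n$.

Averaging gives (5).

For the last claim, a node has at most one ancestor at each distance. Hence $\sum_{i\in A}w_i(A)\le|A|\sum_{t\ge1}w_{tm}$ for each of the at most $m$ teams, and $\sum_i\chi_i\le2nm\sum_tw_{tm}$. Monotonicity gives $(m/2)w_{tm}\le\sum_{tm-m/2<d\le tm}w_d$. Summing over $t$ completes the proof. ∎

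**Theorem III.9 (Lower bounds for CCE).** *Fix a rule.*

*(a) On every tree, if $r\ge n/(n-1)$ and $\ell_0=2-r-1/n>0$, then $L^*\ge\ell_0/(\ell_0+n\epsilon)$.*

*(b) Fix $\bar r>1$. On the chain with $n$ nodes, uniformly for $n/(n-1)\le r\le\bar r$,*
$$L^*=\frac{\ell+o(1)}{\ell+n\epsilon}\qquad(n\to\infty).$$
*The same formula holds for the maximum of $L^*$ over all trees with $n$ nodes.*

*(c) Fix $r>1$ and suppose $w_1>0$. Uniformly over all trees with $n$ nodes,*
$$L^*\ge\frac{1-o(1)}{n\epsilon}\cdot\frac{w_1}{w_1+2\epsilon}\qquad(n\to\infty).$$

**Proof:** ***(a)*** Use singleton teams and $\xi=s=1$, so that $\kappa=1-1/n$. In (5) the intercept is $0$ and the slope is $-(\ell_0+\kappa w_i(N))/n$. Apply Lemma III.6 with $\tau=\ell_0/n$ and $\rho=0$.

For the other parts, let $m=\lfloor n^{1/3}\rfloor$. Both singleton teams and depth classes modulo $m$ have $\sum_i\chi_i=o(n)$. For bounded $r,s,\xi$, the slope in (5), multiplied by $n$, is
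$$\xi-2s+c_i-\kappa w_i(N)+O(1/n). \tag{6}$$
The distribution $\nu$ does not depend on $s$, so we may choose $s$ separately for each agent.

***(b)*** Take $\xi=1$. Use singleton teams if $r\le2$, and depth classes if $r>2$. On the chain, either choice gives $c_i=\min\{1,\epsilon\}+o(1)$ for all $i$.

An agent with at least $m$ descendants has $w_i(N)=B-o(1)$. For her, take $s=1$. For the other $m$ agents, take $s=1+B$. By (6), all slopes are at most $-(\ell-o(1))/n$. The intercepts are nonnegative and sum to $O(m/n^2)+o(1/n)=o(1/n)$.

Lemma III.6 now gives the lower bound. If its conditions $\tau>0$ and $\rho\le\tau$ fail, then $\ell=o(1)$ and the lower bound is trivial. Theorem III.5 gives the matching upper bound on every tree.

***(c)*** Put $\beta=w_1/(2\epsilon)$ and $\xi=1+\beta$, and use depth classes. Let $d_j$ be the number of children of $j$. Add to $\nu$ a mass $\beta d_j/n$ at $r\mathbf e_j$ for each $j$. The total added mass is $\beta(1-1/n)$.

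At $r\mathbf e_j$ with $j\ne i$, Lemma III.7 with $\sigma=s/n$ gives slope at most $-\omega$, where $\omega=1-(1-s/n)^2$, and intercept at most $rs^2/n^2$. At $r\mathbf e_i$ it gives $G_i\le\epsilon y$. Combining this with (6), the total slope multiplied by $n$ is at most
$$(1+\beta)(1-2s)+c_i+\big[\beta d_i(\epsilon+\omega)-\kappa w_i(N)\big]+O(1/n).$$
Since $w_i(N)\ge w_1d_i=2\beta\epsilon d_i$, the bracket is nonpositive for large $n$, whatever the value of $d_i$. The total intercept is at most $r\big((1+\beta)(s^2-1)+\chi_i\big)/n^2$.

If $k_i\ge m$, then $c_i=1+o(1)$, and we take $s=1$. At most $m^2=o(n)$ agents remain. They have $c_i\le r+1$ for large $n$, and we take $s=r+1$. All slopes are then at most $-(\beta-o(1))/n$, and the intercept bounds sum to $o(1/n)$. After normalizing the measure, Lemma III.6 applies with $\tau=(\beta-o(1))/((1+\beta)n)$ and $\rho=o(1/n)$. ∎

**Corollary III.10.** *Fix a geometric rule with $a\ge2$. On the chain, if $r=F/(F-1)+o(1/n)$, then $L^*\to1/2$.*

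**Proof:** On the chain every $g_i$ equals $1$, so $F-1=(1-1/a)(n-1)=(n-1)/(1+B)$. Hence $n\epsilon$ and $\ell$ both tend to $1+B$. Apply Theorem III.9(b). ∎

For $r<2$, competition alone can cause loss. The last theorem shows that for fixed $r>2$, loss in a large crowd requires passive rewards.

**Theorem III.11 (CCE without passive rewards).** *Let $B=0$ and fix $r>2$. For all sufficiently large $n$, every CCE has $X>1$ almost surely.*

**Proof:** Use (3) with $y=r(n-1)/n^2$, and put $X_0=(r+2)/2\in(2,r)$.

***Case 1: $X\le X_0$.*** Replacing $M_i$ by $M+y$ gives $\Phi\ge(r-X)(r/M-1)-o(1)$, uniformly in $x$. This is positive for large $n$.

***Case 2: $X>X_0$.*** The numbers $X-x_i+y$ have mean $Z=y+X(1-1/n)$, which is at least $2$ for large $n$. For such $Z$, we have $1/\max\{z,1\}\ge(2Z-z)/Z^2$ for all $z\ge0$. Hence $\sum_i1/M_i\ge n/Z$. With $V=nZ/(n-1)=X+r/n$, inequality (3) gives $\Phi\ge r^2/V+V-2r\ge0$.

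Since $\mathbb E\Phi\le0$, Case 1 has probability zero. ∎

**In summary,** for a fixed geometric rule with $a\ge2$, the ratio above which every equilibrium keeps the queue stable is $1+\Theta(1/n)$ for PSNE and $1+\Theta(1/\sqrt n)$ for CE. For CCE, every fixed ratio leaves a worst-case loss of $\Theta(1/n)$ on every large tree.

## IV. Numerical Results

We use the DARPA rule in both examples. First take any tree with $n=4400$. Its Nash threshold is at most $1+2/4399$, so at $r=1.0005$ the PSNE serves every task. At the same ratio, Theorem III.2 gives a CE with loss above $1/154$. Theorems III.9(a) and III.5 place the worst CCE loss between $31\%$ and $48\%$. By Theorem III.4, the CE is unique for $r\ge1.032$.

Next we give a single tree on which no reward is large enough. The root has three children, called middle nodes, and each middle node has one leaf child. Here $F=9/2$, and the Nash threshold is $9/7$. For $9/7<r<4/3$, Theorem III.9(a) gives $L^*>11/60$.

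For $r\ge4/3$, let $\nu$ toss a fair coin. Either each leaf plays $0.25r$, or each middle node plays $0.28r$. All other agents play $0$. The table evaluates (4), with slopes and intercepts rounded upward.

| Agent | Working team | $S/r$ | $b$ | $\sigma$ | Slope | Intercept$/r$ |
|---|---|---|---|---|---|---|
| leaf | leaves | 0.50 | 1 | 0.24 | 0.1552 | −0.0257 |
| leaf | middle | 0.84 | 1 | 0.16 | −0.1600 | 0.0256 |
| middle | leaves | 0.75 | 5/6 | 0.14 | −0.1782 | 0.0164 |
| middle | middle | 0.56 | 1 | 0.19 | 0.1717 | −0.0172 |
| root | leaves | 0.75 | 3/4 | 0 | 0 | 0 |
| root | middle | 0.84 | 1/2 | 0 | −0.4047 | 0 |

Averaging each pair of rows gives $\mathbb E_\nu G_i(y,x)\le-0.0024\,y$ for every agent. By Lemma III.6,
$$L^*\ge\frac{0.0024}{0.0024+\epsilon}>0\qquad\text{for all }r\ge4/3 .$$
For $r\ge27/7$, Theorem III.4 shows that the same game has a unique CE, which serves every task.

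## V. Conclusions

We determined how far the stability guarantee of the referral game extends beyond Nash equilibrium. For budget feasible geometric rules it extends to correlated equilibria, but the necessary premium over cost grows from order $1/n$ to order $1/\sqrt n$. For coarse correlated equilibria with passive rewards, no fixed premium suffices in large crowds, and we found the asymptotic worst-case loss for bounded reward ratios.

These results concern sets of equilibria. They show what the absence of regret can guarantee, and do not say that a particular learning algorithm reaches the worst outcome. The exact constant in the CE threshold remains open.
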